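\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setenumerate{label=(\roman*)}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\R{\mathbb{R}}
\newcommand\EE{\mathcal{E}}
\newcommand\TT{\mathcal{T}}
\newcommand\RR{\mathcal{R}}
\newcommand\NN{\mathcal{N}}
\newcommand\OO{\mathcal{O}}
\newcommand\dmu{\,\mathrm{d}\mu}
\newcommand\capa{\operatorname{cap}}
\newcommand\sign{\operatorname{sign}}
\newcommand\dist{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Polyhedricity of Pointwise Bounds in Dual Spaces:
Exact Criteria and a General Obstruction}
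\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be the unit ball of $L^\infty(X,\mu)$, viewed in the dual of a Banach space $V$ that is
densely embedded into $L^1(X,\mu)$. We prove that $M$ is never polyhedric if the embedding is
compact and $\mu$ is not purely atomic. No other property of $V$ is needed. More generally, it
suffices that the embedding is weakly compact and that the bang-bang functions are dense in $M$.
For regular Dirichlet spaces, we give necessary and sufficient conditions for polyhedricity, both
at a given point and globally. We also show that, in these spaces, $M$ is polyhedric if and only if
the solution map of the associated variational inequality of the second kind is directionally
differentiable everywhere. These results strengthen the non-polyhedricity theorems of Christof and
Wachsmuth.
\end{abstract}

\noindent\textbf{MSC:} 49K40, 47J20, 46A55, 31C25

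\section{Introduction}

Polyhedricity is the standard hypothesis under which the sensitivity analysis of a constrained
problem in function space can be carried out without curvature terms, see
\cite{Mignot,Haraux,BS}. By a theorem of \cite{Mignot}, it is satisfied by the subsets of a
Dirichlet space that are defined by pointwise bounds. This was extended to more general vector
lattices in \cite{Wachsmuth}. Problems with an $L^1$-term lead to a different question. Here, one
has to examine
\begin{equation}\label{eq:M}
  M:=\{q\in L^\infty(X,\mu)\mid \abs{q}\le 1\ \mu\text{-a.e.}\}
\end{equation}
as a subset of the dual $V^\star$ of a space $V\hookrightarrow L^1(X,\mu)$, and $V^\star$ is
usually not a lattice.

It was discovered in \cite{CW} that $M$ often fails to be polyhedric. Two classes of spaces are
treated there: regular Dirichlet spaces, and reflexive spaces of bounded continuous functions that
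contain suitable cut-off functions. In both cases, one needs a function $y\in V$ whose zero set is,
in some open set, of measure zero but not negligible for $V$. The resulting conditions are
sufficient for non-polyhedricity. Related work has concentrated on differentiability results that
do not require $M$ to be polyhedric, see \cite{CM,Christof,CW20} and, for frictional contact,
\cite{BCJ}. We are not aware of a characterization of the polyhedricity of $M$ in either class, or
of a non-polyhedricity theorem for general Banach spaces.

The purpose of this paper is to prove the following three statements.
\begin{enumerate}[label=(\Alph*)]
\item In a regular Dirichlet space, the polyhedricity of $M$ at a given point and for a given
normal is equivalent to two inclusions between quasi-supports (Theorem~\ref{thm:pointwise}).
This contains \cite[Theorem~3.1]{CW}.
\item In a regular Dirichlet space, $M$ is polyhedric if and only if, within every compact set,
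sets of small measure have small capacity. If this condition is violated, then the solution map of
the associated variational inequality is not even weakly directionally differentiable at some
right-hand side (Theorem~\ref{thm:global}). Compared with \cite[Theorem~3.2]{CW}, one hypothesis
is removed, the other is weakened to a necessary one, and the conclusion is stronger.
\item If $V$ is \emph{any} Banach space that embeds compactly and densely into $L^1(X,\mu)$, and if
$\mu$ is not purely atomic, then $M$ is not polyhedric (Corollary~\ref{cor:local}). This follows
from Theorem~\ref{thm:main}, in which compactness is replaced by weak compactness together with
the density of the bang-bang functions in $M$. That theorem also shows that polyhedricity fails on
a dense subset of $M$.
\end{enumerate}
Statement (C) uses no truncations, capacities, point evaluations or cut-off functions, and it does
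not ask for a function with a special zero set. Instead, the assumption that $M$ is polyhedric is
itself used to produce a sequence of normals whose limit violates it.

The paper is arranged as follows.

Section~\ref{sec:motivation} recalls the definition of polyhedricity and its role for variational
inequalities with an $L^1$-term.

Section~\ref{sec:bounds} contains the results and their proofs. Dirichlet spaces are considered in
Section~\ref{subsec:dirichlet} and general Banach spaces in Section~\ref{subsec:banach}.

In Section~\ref{sec:conclusion}, we discuss the sharpness of the hypotheses and what is left open.

\section{Motivation}\label{sec:motivation}

Let $V$ be a real Hilbert space that is continuously and densely embedded into $L^1(X,\mu)$, and
let $A\colon V\to V^\star$ be linear and bounded with $\dual{Av}{v}\ge\alpha\norm{v}_V^2$ for some
$\alpha>0$. For every $f\in V^\star$, there is exactly one $y=:S(f)\in V$ with
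\begin{equation}\label{eq:VI}
  \dual{Ay-f}{v-y}+\norm{v}_{L^1}-\norm{y}_{L^1}\ge0\qquad\forall v\in V.
\end{equation}
The set $M\subset V^\star$ is the subdifferential of the $L^1$-norm at the origin, and
\eqref{eq:VI} is equivalent to
\begin{equation}\label{eq:multiplier}
  q:=f-Ay\in M,\qquad q\,y=\abs{y}\quad\text{a.e.},
\end{equation}
see \cite[Proposition~2.1]{CW}. The behavior of $S$ near $f$ is therefore governed by the geometry
of $M$ near $q$.

\begin{definition}
Let $K$ be a closed convex subset of a Banach space $W$. For $q\in K$, put
\[
  \RR_K(q):=\R^+(K-q),\qquad \TT_K(q):=\overline{\RR_K(q)},\qquad
  \NN_K(q):=\TT_K(q)^\circ\subset W^\star,
\]
where ${}^\circ$ denotes the polar cone. We call $K$ polyhedric at $q$ w.r.t.\ $y\in\NN_K(q)$ if
$\RR_K(q)\cap y^\perp$ is dense in $\TT_K(q)\cap y^\perp$. We call $K$ polyhedric if this is true
for all such pairs $(q,y)$.
\end{definition}

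The following consequence of the results of Mignot and Haraux is part of \cite[Theorem~2.3]{CW}.

\begin{theorem}\label{thm:known}
Let $y=S(f)$ and $q=f-Ay$. If $M$ is polyhedric at $q$ w.r.t.\ $y$, then $S\colon V^\star\to V$ is
Hadamard directionally differentiable at $f$.
\end{theorem}

The converse is false at an individual point. For $V=H_0^1(\Omega)$, directional differentiability
is proved in \cite{CM} under regularity assumptions on $y$ and its zero set, in situations where
$M$ is curved. One might thus hope that non-polyhedricity only changes the formula for the
derivative. We will see that this is not so in any regular Dirichlet space: as soon as $M$ is not
polyhedric, there are right-hand sides at which the derivative does not exist.

\section{Pointwise bounds in dual spaces}\label{sec:bounds}

Throughout, $(X,\Sigma,\mu)$ is a $\sigma$-finite measure space with $\mu\ne0$, $V$ is a real
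Banach space, and $G\colon V\to L^1(X,\mu)$ is a weakly compact linear operator. For a bounded
$G$, weak compactness is automatic if $V$ is reflexive or if $G$ is compact. It implies that
$G^{\star\star}$ takes values in $L^1(X,\mu)$, see \cite[Theorem~VI.4.2]{DS}. We write
$\hat y:=G^{\star\star}y$, so that
\[
  \dual{G^\star h}{y}=\int_X h\,\hat y\dmu\qquad\forall h\in L^\infty(X,\mu),\ y\in V^{\star\star}.
\]
The set $K:=G^\star M$ is convex and weak-$\star$ compact, hence closed. For $q\in M$, let
$\RR(q):=\R^+(M-q)\subset L^\infty(X,\mu)$. Then $\RR_K(G^\star q)=G^\star\RR(q)$. Since the
maximum of $\int_X p\,\hat y\dmu$ over $p\in M$ is $\norm{\hat y}_{L^1}$, we have
\begin{equation}\label{eq:normal}
  \NN_K(G^\star q)=\{y\in V^{\star\star}\mid q\,\hat y=\abs{\hat y}\text{ a.e.}\}.
\end{equation}
For such a $y$, every $h\in\RR(q)$ satisfies $h\,\hat y\le0$ a.e. Consequently,
\begin{equation}\label{eq:radial}
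  \RR_K(G^\star q)\cap y^\perp=G^\star\{h\in\RR(q)\mid h\,\hat y=0\text{ a.e.}\}.
\end{equation}
If $G$ has dense range, then $G^\star$ is injective. In this case, we identify $h$ with
$G^\star h$ and $M$ with $K$. We use the conventions $\sign(0)=0$ and $v^\pm=\max(\pm v,0)$.

\subsection{Regular Dirichlet spaces}\label{subsec:dirichlet}

Here, we adopt the setting of \cite[Section~3.1]{CW}. Thus, $X$ is a locally compact separable
metric space, $\mu$ is a Radon measure with full support, and $V$ is the domain of a regular
symmetric Dirichlet form $\EE$ on $L^2(X,\mu)$, normed by
$\norm{v}_V^2=\EE(v,v)+\norm{v}_{L^2}^2$. We suppose that $V$ embeds densely into $L^1(X,\mu)$
and let $G$ be the embedding. The capacity $\capa(E)$ is the infimum of $\norm{v}_V^2$ over all
$v\in V$ with $v\ge1$ a.e.\ near $E$, and ``q.e.'' means ``up to a set of capacity zero''.

We use the following facts from \cite[Chapter~1 and Section~2.1]{FOT}.
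\begin{itemize}
\item The Hilbert space $V$ is separable. If $\theta\colon\R\to\R$ is $1$-Lipschitz with
$\theta(0)=0$, then $\theta(v)\in V$ and $\norm{\theta(v)}_V\le\norm{v}_V$ for all $v\in V$.
\item If $K$ is compact and $U\supset K$ is open, there is a cut-off function
$\varphi\in V\cap C_c(X)$ with $\chi_K\le\varphi\le\chi_U$.
\item The capacity is monotone and countably subadditive, and it dominates $\mu$.
\item Each $v\in V$ has a Borel representative whose restriction to the complement of a suitable
open set of arbitrarily small capacity is continuous and vanishes at infinity. We always use such
representatives. An inequality between them that holds a.e.\ in $X$ holds q.e.
\item Convergent sequences in $V$ have q.e.\ convergent subsequences, and
$\capa(\{v>\lambda\})\le\lambda^{-2}\norm{v}_V^2$ for all $\lambda>0$.
\end{itemize}

We need two standard tools, whose short proofs we include. The first describes the quasi-support
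of the measure $\chi_E\mu$, cf.\ \cite[Section~4.6]{FOT}.

\begin{lemma}\label{lem:support}
For every Borel set $E$, there is a $0\le\psi_E\in V$ with $\psi_E=0$ a.e.\ on $E$ such that
$[E]:=\{\psi_E=0\}$ satisfies
\begin{equation}\label{eq:support}
  v\ge0\text{ a.e.\ on }E\quad\Longleftrightarrow\quad v\ge0\text{ q.e.\ on }[E]
  \qquad\forall v\in V.
\end{equation}
These properties determine $[E]$ up to a set of capacity zero.
\end{lemma}

\begin{proof}
Let $\{v_n\}$ be dense in the subspace $\{v\in V\mid v=0\text{ a.e.\ on }E\}$ and put
$\psi_E:=\sum_n2^{-n}\abs{v_n}/(1+\norm{v_n}_V)$. All $v_n$, and hence all elements of this
subspace, vanish q.e.\ on $[E]$. Applying this to $v^-$ gives ``$\Rightarrow$''. The converse
follows from $\mu(E\setminus[E])=0$. For uniqueness, insert the negative of one admissible
function $\psi_E$ into the equivalence \eqref{eq:support} of another.
\end{proof}

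The second tool is a version of the approximation property behind Mignot's theorem.

\begin{lemma}\label{lem:ideal}
Let $u,g\in V$ be non-negative with $u=0$ q.e.\ on $\{g=0\}$. Then there are $u_n\in V$ and
$c_n>0$ with $0\le u_n\le c_n\,g$ and $u_n\to u$ in $V$.
\end{lemma}

\begin{proof}
Choose open sets $O_n$ with $\capa(O_n)\to0$ such that, on $X\setminus O_n$, the functions $u,g$
are non-negative, continuous, vanish at infinity and satisfy $\{g=0\}\subset\{u=0\}$. Pick
$0\le e_n\in V$ with $e_n\ge1$ a.e.\ on $O_n$ and $e_n\to0$ in $V$. For $\varepsilon>0$, let
\[
  u_\varepsilon:=\min\bigl((u-\varepsilon)^+,1/\varepsilon\bigr),\qquad
  u_{\varepsilon,n}:=(u_\varepsilon-e_n/\varepsilon)^+ .
\]
The bounded function $u_{\varepsilon,n}$ vanishes a.e.\ outside the compact set
$\{u\ge\varepsilon\}\setminus O_n$, on which $g$ is bounded away from zero. Hence, it is dominated
by a multiple of $g$. Moreover, $u_{\varepsilon,n}\to u_\varepsilon$ as $n\to\infty$ and
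$u_\varepsilon\to u$ as $\varepsilon\searrow0$ in $L^2(X,\mu)$. In both cases, the upper limit of
the $V$-norms does not exceed the $V$-norm of the limit, so both limits hold in $V$.
\end{proof}

We can now decide at which pairs $(q,y)$ the set $M$ is polyhedric.

\begin{theorem}\label{thm:pointwise}
Let $q\in M$ and $y\in\NN_M(q)$, and put $Z:=\{y=0\}$, $E_+:=\{q>-1\}$ and $E_-:=\{q<1\}$. Then
\begin{equation}\label{eq:polar}
  \bigl(\TT_M(q)\cap y^\perp\bigr)^\circ
  =\{v\in V\mid v\ge0\text{ q.e.\ on }[E_+]\cap Z,\ \ v\le0\text{ q.e.\ on }[E_-]\cap Z\}.
\end{equation}
The set $M$ is polyhedric at $q$ w.r.t.\ $y$ if and only if
\begin{equation}\label{eq:criterion}
  [E_+]\cap Z\subset[E_+\cap Z]\quad\text{and}\quad[E_-]\cap Z\subset[E_-\cap Z]\qquad\text{q.e.}
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:normal}, the cone $N:=\NN_M(q)$ consists of the $v\in V$ with $v\ge0$ a.e.\ on $E_+$
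and $v\le0$ a.e.\ on $E_-$. The left-hand side of \eqref{eq:polar} equals $\overline{N+\R y}$. The
right-hand side, which we call $D$, is a closed convex cone. It contains $\pm y$ and, by
\eqref{eq:support}, also $N$. This proves ``$\subset$''.

Conversely, let $v\in D$ and $g:=\psi_{E_+}+\abs y$. Then $v^-$ vanishes q.e.\ on
$\{g=0\}=[E_+]\cap Z$, so Lemma~\ref{lem:ideal} yields $u_n\to v^-$ with $0\le u_n\le c_ng$. We
have $g=y$ a.e.\ on $E_+$ and $y\le0$ a.e.\ on $E_-$. Therefore, $c_ny-u_n\in N$, which gives
$-v^-\in\overline{N+\R y}$. In the same way, $g:=\psi_{E_-}+\abs y$ yields $u_n\to v^+$ with
$c_ny+u_n\in N$. Adding the two parts proves \eqref{eq:polar}.

By \eqref{eq:radial}, a function $v$ belongs to $C:=(\RR_M(q)\cap y^\perp)^\circ$ if and only if
$\int_Z(p-q)v\dmu\le0$ for all $p\in M$, that is, if and only if $qv=\abs v$ a.e.\ on $Z$. Hence,
\[
  C=\{v\in V\mid v\ge0\text{ q.e.\ on }[E_+\cap Z],\ \ v\le0\text{ q.e.\ on }[E_-\cap Z]\}.
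\]
We always have $D\subset C$, and by the bipolar theorem, polyhedricity at $q$ w.r.t.\ $y$ means
$C=D$. If \eqref{eq:criterion} holds, then $C\subset D$. If $C=D$, then the elements
$-\psi_{E_+\cap Z}$ and $\psi_{E_-\cap Z}$ of $C$ belong to $D$, and this is \eqref{eq:criterion}.
\end{proof}

To recover \cite[Theorem~3.1]{CW}, observe that $\min(\psi_{E_+},\psi_{E_-})=0$ a.e., whence
$[E_+]\cup[E_-]=X$ q.e. Thus, \eqref{eq:criterion} forces every $v\in V$ that vanishes a.e.\ on $Z$
to vanish q.e.\ on $Z$. If $O$ is open with $\mu(O\cap Z)=0<\capa(O\cap Z)$, then some cut-off
function vanishing outside $O$ violates this.

For the global result, we need functions that take small positive values only on very small sets.

\begin{lemma}\label{lem:steep}
Let $0\le g\in V$. There is a set $\Lambda\subset(0,\infty)$ of full Lebesgue measure such that,
for all $a<b$ in $\Lambda$, there is a $0\le u\in V$ with
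\[
  \{u>0\}=\{a<g<b\}\qquad\text{and}\qquad\mu(\{0<u<t\})=o(t)\quad\text{as }t\searrow0 .
\]
\end{lemma}

\begin{proof}
Put $g_s:=\min(g,s)$, $e(s):=\norm{g_s}_V^2$ and $m(s):=\mu(\{g>s\})<\infty$ for $s>0$. If $0<r<s$
and $\lambda>0$, then $g_r=\min(g_r+\lambda(g_s-g_r),r)$, so that
$\norm{g_r}_V\le\norm{g_r+\lambda(g_s-g_r)}_V$. Letting $\lambda\searrow0$ shows
$(g_r,g_s-g_r)_V\ge0$, and therefore
\[
  \norm{g_s-g_r}_V^2\le e(s)-e(r).
\]
In particular, $e$ and $m$ are monotone. Let $\Lambda$ be the set of points at which both have a
finite derivative. For $a<b$ in $\Lambda$, define $\zeta:=\min(g-a,b-g)^+\in V$. If
$0<r\le(b-a)/2$, then
\[
  \min(\zeta,r)=(g_{a+r}-g_a)-(g_b-g_{b-r}),\qquad
  \mu(\{0<\zeta<r\})\le m(a)-m(a+r)+m(b-r)-m(b).
\]
Hence, $\norm{\min(\zeta,r)}_V=O(r^{1/2})$ and $\mu(\{0<\zeta<r\})=O(r)$. The series
$u:=\sum_{j\ge1}2^j\min(\zeta,8^{-j})$ thus converges in $V$, and $\{u>0\}=\{\zeta>0\}$. Since
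$\zeta\ge8^{-j}$ implies $u\ge4^{-j}$, we get $\mu(\{0<u<4^{-j}\})=O(8^{-j})$. This yields
$\mu(\{0<u<t\})=O(t^{3/2})$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $V$ be a regular Dirichlet space that embeds densely into $L^1(X,\mu)$. Let $A$ be any
operator as in Section~\ref{sec:motivation} and let $S$ be the solution map of \eqref{eq:VI}. The
following are equivalent.
\begin{enumerate}
\item $M$ is polyhedric in $V^\star$.
\item $\capa(E_n)\to0$ whenever $E_n$ are Borel subsets of a fixed compact set with $\mu(E_n)\to0$.
\item $\capa\bigl([\{g>0\}]\cap\{g=0\}\bigr)=0$ for all $0\le g\in V$.
\item $S$ is Hadamard directionally differentiable at every $f\in V^\star$.
\item For all $f,\xi\in V^\star$, the quotients $(S(f+t\xi)-S(f))/t$ converge weakly in $V$ as
$t\searrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:known} gives (i)$\Rightarrow$(iv), and (iv)$\Rightarrow$(v) is trivial.

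\emph{(ii)$\Rightarrow$(i).}
As $X$ is $\sigma$-compact, (ii) implies that null sets have capacity zero. Let $E$ be a Borel set
and let $K\subset X\setminus E$ be compact. Choose relatively compact open sets $U_n$ decreasing to
$K$ and cut-off functions $\chi_K\le\varphi_n\le\chi_{U_n}$. By (ii), there are $0\le e_n\in V$
with $e_n\ge1$ a.e.\ on $U_n\setminus K$ and $e_n\to0$. Then $e_n-\varphi_n\ge0$ holds a.e.\ on
$E$, hence q.e.\ on $[E]$. Thus, $e_n\ge1$ q.e.\ on $[E]\cap K$, and this set has capacity zero.
The inner regularity of $\mu$ gives $\mu([E]\setminus E)=0$. Since also $\mu(E\setminus[E])=0$, we
have $[E]=E$ q.e.\ for every Borel set $E$. Hence, \eqref{eq:criterion} always holds.

\emph{(iii)$\Rightarrow$(ii).}
Let $\OO$ be the family of Borel sets that coincide q.e.\ with $\{g>0\}$ for some $0\le g\in V$.
Forming weighted series shows that $\OO$ is stable under countable unions and, by means of cut-off
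functions, that it contains the open sets. Given $g$, the function $\psi:=\psi_{\{g>0\}}$ satisfies
$\min(\psi,g)=0$ a.e., hence q.e. By (iii), it is positive q.e.\ on $\{g=0\}$. Thus, $\OO$ is
stable under complements and contains all Borel sets. In particular, null sets have capacity zero,
because $g=0$ a.e.\ implies $g=0$ q.e.

Let $E_n\subset K$ be as in (ii). By a subsequence argument, we may assume
$\sum_n\mu(E_n)<\infty$. The sets $F_n:=\bigcup_{m\ge n}E_m$ then decrease to a null set. Choose
$g_n\in V$ with $0\le g_n\le1$, $\norm{g_n}_V\le1$ and $\{g_n>0\}=X\setminus F_n$ q.e. The
function $g:=\sum_n2^{-n}g_n$ is positive q.e.\ and satisfies $g\le2^{-n}$ q.e.\ on $F_n$. Let
$\varphi\ge\chi_K$ be a cut-off function and let $\varepsilon>0$. By Lemma~\ref{lem:ideal}, there
are $u\in V$ and $c>0$ with $\norm{\varphi-u}_V\le\varepsilon$ and $u\le cg$. For large $n$, we get
$\varphi-u>1/2$ q.e.\ on $F_n$, and so $\capa(E_n)\le4\varepsilon^2$.

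\emph{(v)$\Rightarrow$(iii).}
Suppose that $P:=[\{g>0\}]\cap\{g=0\}$ has positive capacity for some $0\le g\in V$. We construct a
right-hand side at which the difference quotients behave differently along two interlacing
sequences of step sizes. Oscillation between scales is also the mechanism in the
finite-dimensional examples of \cite{Kruskal,Shapiro}.

\emph{Step 1: Test functionals.}
There is a cut-off function $0\le\varphi\le1$ that does not belong to the closed cone
$C:=\{v\in V\mid v\le0\text{ q.e.\ on }P\}$. Put $c:=\frac12\dist(\varphi,C)>0$. For $b>0$, let
$H_b\subset V^\star$ be the convex cone of all $0\le h\in L^\infty(X,\mu)$ that vanish outside
$\{a<g<b\}$ for some $a>0$. If $v\in H_b^\circ$, then $v\le0$ a.e.\ on $\{0<g<b\}$. Hence,
$g/b-\min(v,1)\ge0$ a.e.\ on $\{g>0\}$, and \eqref{eq:support} gives $v\in C$. Therefore,
\begin{equation}\label{eq:dist}
  \sup\{\dual h\varphi\mid h\in H_b,\ \norm h_{V^\star}\le1\}=\dist(\varphi,H_b^\circ)\ge2c
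  \qquad\forall b>0 .
\end{equation}

\emph{Step 2: The right-hand side.}
Take $\Lambda$ from Lemma~\ref{lem:steep} and fix $b_1\in\Lambda$. Given $b_k\in\Lambda$, we make
the following choices in turn.
\begin{itemize}
\item By \eqref{eq:dist}, there are $a_k\in\Lambda\cap(0,b_k)$ and $0\le h_k\in L^\infty(X,\mu)$,
vanishing outside $B_k:=\{a_k<g<b_k\}$, with $\norm{h_k}_{V^\star}\le1$ and
$\dual{h_k}\varphi\ge c$.
\item Choose $t_k\in(0,1/k)$ with $t_k\norm{h_k}_{L^\infty}\le1$.
\item Let $u_k$ be a positive multiple of the function that Lemma~\ref{lem:steep} provides for
$B_k$, scaled such that $\norm{u_k}_V\le2^{-k}t_k$.
\item Choose $\tau_k\in(0,1/k)$ with $\sum_{j\le k}\mu(\{0<u_j<\tau_k\})\le\tau_k/k$.
\item Choose $b_{k+1}\in\Lambda\cap(0,a_k)$ with $\int_{\{0<g<b_{k+1}\}}\varphi\dmu\le\tau_k/k$.
\end{itemize}
The sets $B_k$ are disjoint, and $y:=\sum_ku_k\in V$ satisfies
\begin{equation}\label{eq:scales}
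  \int_{\{0<y<\tau_k\}}\varphi\dmu\le\frac{2\tau_k}k,\qquad
  \dual{h_k}y=\dual{h_k}{u_k}\le2^{-k}t_k .
\end{equation}
Let $q:=1$ on $\{y>0\}$, $q:=-1$ elsewhere, and $f:=Ay+q$. Then $S(f)=y$ by \eqref{eq:multiplier}.

\emph{Step 3: The difference quotients.}
Put $\delta_t:=(S(f-tA\varphi)-y)/t$ and
\[
  \Phi_t(z):=\frac1{t^2}\int_X\abs{y+tz}-q\,(y+tz)\dmu
  =\frac2{t^2}\int_{\{y>0\}}(y+tz)^-\dmu+\frac2t\int_{\{y=0\}}z^+\dmu .
\]
As in \cite[Lemma~2.4]{CW20}, testing the variational inequality for $y+t\delta_t$ with $y+tz$
gives
\begin{equation}\label{eq:quotient}
  \dual{A(\delta_t+\varphi)}{z-\delta_t}+\Phi_t(z)-\Phi_t(\delta_t)\ge0\qquad\forall z\in V.
\end{equation}
For $z=-\varphi$ and $t=\tau_k$, we obtain from \eqref{eq:scales} that
\[
  \alpha\norm{\delta_{\tau_k}+\varphi}_V^2\le\Phi_{\tau_k}(-\varphi)
  \le\frac2{\tau_k}\int_{\{0<y<\tau_k\}}\varphi\dmu\le\frac4k .
\]
If (v) holds, it follows that $\delta_t\rightharpoonup-\varphi$ as $t\searrow0$. The choice $z=0$
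in \eqref{eq:quotient} then yields
\[
  \alpha\norm{\delta_t+\varphi}_V^2+\Phi_t(\delta_t)\le\dual{A(\delta_t+\varphi)}\varphi\to0 .
\]
In particular, $\delta_t\to-\varphi$ strongly, so $\limsup_k\dual{h_k}{\delta_{t_k}}\le-c$. On the
other hand, $h_k$ is non-negative and vanishes outside $\{y>0\}$. Hence,
\[
  \dual{h_k}{\delta_{t_k}}
  =\frac{\dual{h_k}{y+t_k\delta_{t_k}}-\dual{h_k}y}{t_k}
  \ge-\frac{t_k\norm{h_k}_{L^\infty}}2\,\Phi_{t_k}(\delta_{t_k})-2^{-k}\to0 .
\]
This contradiction shows that (v) fails.
\end{proof}

In \cite[Theorem~3.2]{CW}, non-polyhedricity is deduced from two assumptions: some null set has
positive capacity, and every compact set is locally the zero set of a function in $V$. By
Theorem~\ref{thm:global}, the second assumption is superfluous. The first one is not necessary
either. To see this, let $X=\{0\}\cup\{1/n\mid n\in\mathbb N\}$, $\mu(\{0\})=1$,
$\mu(\{1/n\})=2^{-n}$, and
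\[
  \EE(v,v):=\sum_n\bigl(v(1/n)-v(0)\bigr)^2,\qquad V:=\{v\mid\EE(v,v)<\infty\}.
\]
This is a regular Dirichlet space whose only null set is the empty set. Since
$\abs{v(1/n)}\le2\norm v_V$, we have $\capa(\{1/n\})\ge1/4$. Thus, (ii) fails and $M$ is not
polyhedric.

\subsection{General Banach spaces}\label{subsec:banach}

We return to an arbitrary weakly compact operator $G\colon V\to L^1(X,\mu)$. A function
$\sigma\in M$ is called \emph{bang-bang} if $\abs\sigma=1$ a.e.

\begin{theorem}\label{thm:main}
Let $V$ be a Banach space and let $G\colon V\to L^1(X,\mu)$ be weakly compact with dense range.
Suppose that the bang-bang functions are dense in $M$ w.r.t.\ the norm of $V^\star$. Then, for all
$u_0\in L^1(X,\mu)$ and $\varepsilon>0$, there are $q\in M$ and $y\in\NN_M(q)$ with
$\norm{\hat y-u_0}_{L^1}<\varepsilon$ such that $M$ is not polyhedric at $q$ w.r.t.\ $y$. Moreover,
the points $q$ at which polyhedricity fails for some normal are dense in $M$ w.r.t.\ the norm of
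$V^\star$.
\end{theorem}

The hypotheses of this theorem are in force until its proof is complete. Fix a function $w>0$ with
$\int_Xw\dmu=1$ and let $\rho:=w\mu$. By the Dunford--Pettis theorem, see
\cite[Section~IV.8]{DS}, the weak compactness of $G$ implies
\[
  \omega(s):=\sup\Bigl\{\int_E\abs{Gv}\dmu\Bigm|\norm v_V\le1,\ \rho(E)\le s\Bigr\}\to0
  \qquad\text{as }s\searrow0 .
\]
We will repeatedly use the estimate
\begin{equation}\label{eq:omega}
  \norm{h\,\chi_E}_{V^\star}\le\norm h_{L^\infty}\,\omega(\rho(E))
  \qquad\forall h\in L^\infty(X,\mu),\ E\in\Sigma.
\end{equation}

The bang-bang functions enter through the next lemma. The first part of its proof shows that
$G^\star$ has the property underlying the narrow operators of \cite{PP}, and the subsequent halving
argument is familiar from that theory.

\begin{lemma}\label{lem:concentration}
For all $h\in L^\infty(X,\mu)$ and $\eta>0$, there is an $\tilde h\in L^\infty(X,\mu)$ with
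\[
  \{\tilde h\ne0\}\subset\{h\ne0\},\qquad\rho(\{\tilde h\ne0\})<\eta,\qquad
  \norm{\tilde h-h}_{V^\star}<\eta .
\]
\end{lemma}

\begin{proof}
The function $h$ is a uniform limit of simple functions vanishing on $\{h=0\}$, so it is enough to
treat $h=\chi_E$. Choose bang-bang functions $\sigma_n\to\chi_{X\setminus E}$ in $V^\star$. As $G$
has dense range, this convergence also holds weakly-$\star$ in $L^\infty(X,\mu)$. Testing with
$w\chi_{X\setminus E}$ gives $\rho(\{\sigma_n=-1\}\setminus E)\to0$. By \eqref{eq:omega}, we have
$(\sigma_n-1)\chi_{X\setminus E}\to0$ and hence $\sigma_n\chi_E\to0$ in $V^\star$. Now
\[
  \chi_E\pm\sigma_n\chi_E=2\chi_{E\cap\{\sigma_n=\pm1\}},
\]
and one of the two sets on the right has $\rho$-measure at most $\rho(E)/2$. Thus, $\chi_E$ can be
approximated arbitrarily well by functions $2\chi_{E'}$ with $E'\subset E$ and
$\rho(E')\le\rho(E)/2$. Repeating this finitely many times proves the claim.
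\end{proof}

We also use the theorem of \cite{BR}. For the indicator function of a closed convex cone $T$ in a
Banach space, it reads as follows. If $h\in T$, $z\in T^\circ$ and $\beta,\gamma>0$ satisfy
$-\dual hz\le\beta\gamma$, then there are $\nu$ and $z'$ with
\begin{equation}\label{eq:BR}
  \nu\in T,\quad z'\in T^\circ,\quad\dual\nu{z'}=0,\quad
  \norm{\nu-h}\le\beta,\quad\norm{z'-z}\le\gamma .
\end{equation}

The following lemma is the key step. It says that a normal can be moved in a direction that is
almost freely prescribed in $L^1(X,\mu)$, while a given direction orthogonal to it is almost
preserved as a tangent direction.

\begin{lemma}\label{lem:step}
Let $y\in V^{\star\star}$ and $h\in L^\infty(X,\mu)$ satisfy $h\,\hat y=0$. Let $u\in L^1(X,\mu)$
and $\eta>0$. Then there is a bounded family $\{v_a\}_{a>0}\subset V^{\star\star}$ with
$\norm{\hat v_a-u}_{L^1}<\eta$ and the following property. For each $a>0$, there are $q_a\in M$ and
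$\nu_a\in V^\star$ with
\[
  y+av_a\in\NN_M(q_a),\qquad\nu_a\in\TT_M(q_a)\cap(y+av_a)^\perp,\qquad
  \norm{\nu_a-h}_{V^\star}<\eta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:concentration}, there is an $\tilde h\in L^\infty(X,\mu)$ such that, with
$E:=\{\tilde h\ne0\}$,
\[
  \hat y=0\text{ a.e.\ on }E,\qquad\norm{\tilde h-h}_{V^\star}<\eta/3,\qquad
  \int_E\abs u\dmu<\eta/3 .
\]
Put $L:=1+\norm{\tilde h}_{L^\infty}$ and fix $\tau\in(0,1)$ so small that
\begin{equation}\label{eq:tau}
  L\,\omega(\tau)\le\eta/3,\qquad2\tau+6\tau L\norm G/\eta\le\eta/3 .
\end{equation}
Since $G$ has dense range, there is a $v\in V$ with
\[
  \norm{Gv-u_\tau}_{L^1}\le\tau^2,\qquad\text{where }
  u_\tau:=u\,\chi_{X\setminus E}-\tau\,w\sign(\tilde h).
\]
On $F:=\{\tilde h\,Gv>0\}$, we have $\abs{Gv-u_\tau}\ge\tau w$. Thus, $\rho(F)\le\tau$. By
\eqref{eq:omega} and \eqref{eq:tau}, the function $h':=\tilde h\,\chi_{X\setminus F}$ satisfies
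$\norm{h'-h}_{V^\star}<2\eta/3$. Furthermore, $h'\,Gv\le0$ and
$\int_E\abs{Gv}\dmu\le\tau+\tau^2\le2\tau$. None of these choices depends on $a$.

For $a>0$, put $z:=y+av$ and $q_a:=\sign(\hat z)$, so that $z\in\NN_M(q_a)$. On $E$, we have
$\hat z=a\,Gv$. Hence, $h'q_a\le0$, which implies $q_a+h'/L\in M$ and $h'\in\TT_M(q_a)$. Moreover,
\[
  -\dual{h'}z\le2a\tau L=\frac\eta3\cdot\frac{6a\tau L}\eta .
\]
By \eqref{eq:BR}, there are $z'\in\NN_M(q_a)$ and $\nu_a\in\TT_M(q_a)\cap(z')^\perp$ with
$\norm{\nu_a-h'}_{V^\star}\le\eta/3$ and $\norm{z'-z}_{V^{\star\star}}\le6a\tau L/\eta$. In
particular, $\norm{\nu_a-h}_{V^\star}<\eta$. Define $v_a:=(z'-y)/a$. Then
$\norm{v_a-v}_{V^{\star\star}}\le6\tau L/\eta$, so $\{v_a\}$ is bounded. Finally,
\[
  \norm{\hat v_a-u}_{L^1}
  \le\norm G\,\norm{v_a-v}_{V^{\star\star}}+\norm{Gv-u_\tau}_{L^1}+\norm{u_\tau-u}_{L^1}
  \le\frac{6\tau L\norm G}\eta+\tau^2+\tau+\frac\eta3<\eta .\qedhere
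\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the open set $U:=\{y\in V^{\star\star}\mid\norm{\hat y-u_0}_{L^1}<\varepsilon\}$. Assume,
for a contradiction, that $M$ is polyhedric at every $q\in M$ w.r.t.\ every $y\in U\cap\NN_M(q)$.
If $y+av_a\in U$ in Lemma~\ref{lem:step}, we can then approximate $\nu_a$ by elements of the cone
\eqref{eq:radial}. This gives a function
\begin{equation}\label{eq:replace}
  h_a\in L^\infty(X,\mu)\quad\text{with}\quad h_a\,(\hat y+a\hat v_a)=0,\qquad
  \norm{h_a-h}_{V^\star}<\eta .
\end{equation}
Hence, the lemma can be iterated.

\emph{Step 1: The iteration.}
We construct $y_k\in V^{\star\star}$ and $h_k\in L^\infty(X,\mu)$ with $h_k\hat y_k=0$, together
with nested closed balls $B_k\subset U$ of positive radius centered at $y_k$.

Pick $h_0\in L^\infty(X,\mu)$ with $\norm{h_0}_{V^\star}=1$. Apply Lemma~\ref{lem:step} and
\eqref{eq:replace} with $y=0$, $h=h_0$, $u=u_0$, $\eta=\min(\varepsilon,1/4)$ and $a=1$. This gives
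$y_1\in U$ and $h_1$ with $h_1\hat y_1=0$ and $\norm{h_1}_{V^\star}>3/4$. Let $B_1\subset U$ be a
closed ball around $y_1$.

Suppose that $y_k$, $h_k$ and $B_k$ are given. Since $h_k\hat y_k=0$, there is a bang-bang function
$\sigma_k$ with
\begin{equation}\label{eq:sigma}
  \sigma_k\,\hat y_k\ge0,\qquad\sigma_k\,h_k\le0 .
\end{equation}
Choose $s_k\in(0,1/k)$ with $\norm{h_k}_{L^\infty}\,\omega(s_k)\le1/k$ and define
\[
  U_k:=\{y\in V^{\star\star}\mid\rho(\{\sigma_k\hat y\le0\})<s_k\}.
\]
This set is open. Indeed, for $y,z\in V^{\star\star}$ and $\lambda>0$, we have
\[
  \rho(\{\sigma_k\hat z\le0\})\le\rho(\{\sigma_k\hat y\le\lambda w\})
  +\lambda^{-1}\norm{\hat z-\hat y}_{L^1},
\]
and the first term on the right tends to $\rho(\{\sigma_k\hat y\le0\})$ as $\lambda\searrow0$.

Apply Lemma~\ref{lem:step} with $y=y_k$, $h=h_k$, $u=\sigma_kw$ and $\eta=\min(s_k,2^{-k-2})$. As
$\{v_a\}$ is bounded, we can fix $a>0$ such that $y_{k+1}:=y_k+av_a$ lies in the interior of $B_k$.
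From \eqref{eq:replace}, we obtain $h_{k+1}$ with
\[
  h_{k+1}\,\hat y_{k+1}=0,\qquad\norm{h_{k+1}-h_k}_{V^\star}<2^{-k-2}.
\]
By \eqref{eq:sigma},
\[
  \{\sigma_k\hat y_{k+1}\le0\}\subset\{\sigma_k\hat v_a\le0\}\subset\{\abs{\hat v_a-u}\ge w\},
\]
and the last set has $\rho$-measure less than $\eta\le s_k$. Thus, $y_{k+1}\in U_k$. We complete
the step by choosing a closed ball $B_{k+1}\subset B_k\cap U_k$ around $y_{k+1}$ of radius at most
$1/k$.

\emph{Step 2: The limit.}
By construction, $y_k\to y$ in $V^{\star\star}$ and $h_k\to\nu$ in $V^\star$, where
\[
  y\in U\cap\bigcap_kU_k,\qquad\norm\nu_{V^\star}\ge\frac12,\qquad
  \dual\nu y=\lim_{k\to\infty}\dual{h_k}{y_k}=0 .
\]
Since $s_k\to0$, we have $\hat y\ne0$ a.e. Put $q:=\sign(\hat y)$. Then $y\in\NN_M(q)$, and
\eqref{eq:radial} gives $\RR_M(q)\cap y^\perp=\{0\}$.

On $\{\sigma_k\hat y>0\}$, we have $q=\sigma_k$. By \eqref{eq:sigma}, the function
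$h_k':=h_k\,\chi_{\{\sigma_k\hat y>0\}}$ satisfies $h_k'q\le0$ and thus belongs to $\RR_M(q)$.
Since $y\in U_k$, \eqref{eq:omega} yields
\[
  \norm{h_k'-h_k}_{V^\star}\le\norm{h_k}_{L^\infty}\,\omega(s_k)\le1/k .
\]
Hence, $0\ne\nu\in\TT_M(q)\cap y^\perp$, and $M$ is not polyhedric at $q$ w.r.t.\ $y\in U$. This
contradiction proves the first assertion.

\emph{Step 3: Density.}
Given a bang-bang function $\sigma$ and $\varepsilon>0$, apply the first assertion with
$u_0=\sigma w$. The resulting pair satisfies $\{q\ne\sigma\}\subset\{\abs{\hat y-u_0}\ge w\}$.
Thus, $\norm{q-\sigma}_{V^\star}\le2\,\omega(\varepsilon)$ by \eqref{eq:omega}. The second
assertion now follows from the density of the bang-bang functions.
\end{proof}

It is enough to have the hypotheses on a part of $X$. For $E\in\Sigma$, we define
$G_E\colon V\to L^1(E,\mu)$ by $G_Ev:=(Gv)|_E$.

\begin{corollary}\label{cor:local}
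Let $V$ be a Banach space and let $G\colon V\to L^1(X,\mu)$ be weakly compact. Then $G^\star M$ is
not polyhedric in each of the following cases.
\begin{enumerate}
\item For some $E$ with $\mu(E)>0$, the operator $G_E$ satisfies the hypotheses of
Theorem~\ref{thm:main}.
\item For some $E$ with $\mu(E)>0$ that contains no atom, $G_E$ is compact and has dense range.
\item $G$ is compact and has dense range, and $\mu$ is not purely atomic.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We extend functions on $E$ by zero. Theorem~\ref{thm:main} provides a point $p$ of the unit
ball $M_E$ of $L^\infty(E,\mu)$, a normal $y$, and a $\nu\in\TT_{M_E}(p)\cap y^\perp$ outside the
closure of $\RR_{M_E}(p)\cap y^\perp$. By separation, there is a $v\in V^{\star\star}$ that is
non-positive on the latter cone and satisfies $\dual\nu v>0$. Define
\[
  q:=p\ \text{ on }E,\qquad q:=\sign(\hat y)\ \text{ on }\{\hat y\ne0\}\setminus E,\qquad
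  q:=\sign(\hat v)\ \text{ on }\{\hat y=0\}\setminus E .
\]
With $K=G^\star M$, we have $y\in\NN_K(G^\star q)$ and $\nu\in\TT_K(G^\star q)\cap y^\perp$. If
$h\in\RR(q)$ and $h\hat y=0$, then $h\chi_E\in\RR_{M_E}(p)\cap y^\perp$ and $h\hat v\le0$ a.e.\ on
$X\setminus E$. Therefore, $\dual{G^\star h}v\le0$. By \eqref{eq:radial}, $\nu$ is not in the
closure of $\RR_K(G^\star q)\cap y^\perp$.

(ii) By Lyapunov's convexity theorem, the bang-bang functions on $E$ are weak-$\star$ dense in
$M_E$. The adjoint of a compact operator is weak-$\star$-to-norm continuous on bounded sets. Hence,
(i) applies.

(iii) Use (ii), with $E$ the complement of the at most countably many atoms.
\end{proof}

We end with some examples. The first shows that the assumptions on zero sets and cut-off functions
in \cite[Theorem~3.4]{CW} are not needed for the non-polyhedricity of $M$, unless $\mu$ is purely
atomic. In the last two, the operator $G$ is not compact.

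\begin{corollary}\label{cor:examples}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. The set $M$ is not polyhedric in $V^\star$
if
\begin{enumerate}
\item $X$ and $\mu$ are as in Section~\ref{subsec:dirichlet}, $\mu$ is not purely atomic, and $V$
is a reflexive space that embeds densely into $L^1(X,\mu)$ and continuously into $C_b(X)$;
\item $V$ is dense in $L^1(\Omega)$ and embeds continuously into $BV(\Omega)$ or into
$W^{s,p}(\Omega)$ for some $s>0$ and $1\le p\le\infty$;
\item $X=(0,T)\times\Omega$ and $V=L^p(0,T;Y)$, where $1<p<\infty$ and $Y$ is a reflexive space
that embeds compactly and densely into $L^1(\Omega)$.
\end{enumerate}
Moreover, if $d\ge2$, the subdifferential at the origin of the anisotropic total variation
$v\mapsto\sum_{i=1}^d\norm{\partial_iv}_{L^1(\Omega)}$ is not polyhedric in $H^1(\Omega)^\star$.
\end{corollary}

\begin{proof}
(i) Take a set $E$ of finite positive measure without atoms. Weakly convergent sequences in $V$ are
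uniformly bounded and converge pointwise. Thus, $G_E$ is compact by dominated convergence, and
Corollary~\ref{cor:local}(ii) applies.

(ii) These spaces embed compactly into $L^1(\Omega)$.

(iii) By \eqref{eq:omega}, sequences in $M$ that converge in measure converge in
$V^\star=L^{p'}(0,T;Y^\star)$. Taking averages in time, we see that the elements of $M$ that are
piecewise constant in time are dense in $M$. Each of their finitely many values can be approximated
in $Y^\star$ by bang-bang functions, as in the proof of Corollary~\ref{cor:local}(ii). Hence,
Theorem~\ref{thm:main} applies.

For the last claim, let $X$ consist of $d$ copies of $\Omega$ and put
$Gv:=(\partial_1v,\dots,\partial_dv)$. The subdifferential is $G^\star M$. Let $E$ be a closed
axis-parallel cube in the first copy. The range of $G_E$ contains the polynomials and is therefore
dense. As in (iii), the functions that are constant on the cells of a grid are dense in $M_E$. On a
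cell $(a,b)\times J$ with value $c\in[-1,1]$, choose bang-bang functions $\sigma_n$ of
$x'\in J\subset\R^{d-1}$ alone that converge weakly-$\star$ to $c$. Then
\[
  \int_{(a,b)\times J}(\sigma_n-c)\,\partial_1v\,\mathrm dx
  =\int_J(\sigma_n(x')-c)\bigl(v(b,x')-v(a,x')\bigr)\,\mathrm dx' .
\]
The traces are compact from $H^1(\Omega)$ to $L^1(J)$, so this tends to zero uniformly for
$\norm v_{H^1}\le1$. Corollary~\ref{cor:local}(i) gives the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For regular Dirichlet spaces, Theorems~\ref{thm:pointwise} and~\ref{thm:global} determine when and
where $M$ is polyhedric. They also sharpen the consequences drawn in \cite{CW}. It is observed
there that a sensitivity analysis of \eqref{eq:VI} by means of polyhedricity requires additional
assumptions in spaces such as $H_0^1(\Omega)$, or $H^{1/2}(\partial\Omega)$ with $d\ge2$. By
Theorem~\ref{thm:global}, every proof of directional differentiability in these spaces has to
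restrict the right-hand side or the solution, whatever its method.

For general spaces, Corollary~\ref{cor:local} shows that compactness alone rules out polyhedricity
once the embedding is dense and the measure has a non-atomic part. This covers Sobolev spaces of
every positive order, as well as spaces of analytic functions, which contain no cut-off functions.
None of the three hypotheses in Corollary~\ref{cor:local}(iii) can be omitted.
\begin{itemize}
\item The space $V=L^2(0,1)$ embeds densely and weakly compactly into $L^1(0,1)$, and $M$ is
polyhedric by Theorem~\ref{thm:global} with $\EE=0$.
\item The space $V=\{v\mid\sum_k4^kv_k^2<\infty\}$ embeds compactly and densely into $\ell^1$. It
is a regular Dirichlet space over $\mathbb N$ with the counting measure, and $M$ is again
polyhedric by Theorem~\ref{thm:global}.
\item If $V$ consists of the constant functions on $(0,1)$, then $G$ is compact and $G^\star M$ is
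an interval.
\end{itemize}
The $L^1$-approximation of the normal in Theorem~\ref{thm:main} cannot be replaced by an
approximation in $V$ either. For $V=H^1(0,1)$, every $y$ close to the constant $1$ is an interior
point of $\NN_M(1)$, so that $\TT_M(1)\cap y^\perp=\{0\}$.

Outside the Dirichlet setting, our conditions are only sufficient for non-polyhedricity, and
Theorem~\ref{thm:main} does not identify the individual pairs at which it occurs. We leave open the
characterization of all Banach spaces $V$ for which $M$ is polyhedric.

\begin{thebibliography}{99}

\bibitem[Bonnans and Shapiro 2000]{BS}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Bourdin et al.\ 2022]{BCJ}
L.~Bourdin, F.~Caubet and A.~Jacob de Cordemoy.
Sensitivity analysis of a scalar mechanical contact problem with perturbation of the Tresca's
friction law. \emph{J. Optim. Theory Appl.} 192 (2022). arXiv:2410.11760.

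\bibitem[Br{\o}ndsted and Rockafellar 1965]{BR}
A.~Br{\o}ndsted and R.~T. Rockafellar.
On the subdifferentiability of convex functions.
\emph{Proc. Amer. Math. Soc.} 16 (1965), 605--611.

\bibitem[Christof 2018]{Christof}
C.~Christof.
\emph{Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind}.
PhD thesis, Technische Universit\"at Dortmund, 2018.

\bibitem[Christof and Meyer 2019]{CM}
C.~Christof and C.~Meyer.
Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind.
\emph{Set-Valued Var. Anal.} 27 (2019), 469--502.

\bibitem[Christof and Wachsmuth 2017a]{CW}
C.~Christof and G.~Wachsmuth.
On the non-polyhedricity of sets with upper and lower bounds in dual spaces.
arXiv:1711.02588, 2017.

\bibitem[Christof and Wachsmuth 2017b]{CW20}
C.~Christof and G.~Wachsmuth.
Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous
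solution operators. arXiv:1711.02720, 2017.

\bibitem[Dunford and Schwartz 1958]{DS}
N.~Dunford and J.~T. Schwartz.
\emph{Linear Operators, Part I}. Interscience, 1958.

\bibitem[Fukushima et al.\ 2011]{FOT}
M.~Fukushima, Y.~Oshima and M.~Takeda.
\emph{Dirichlet Forms and Symmetric Markov Processes}. 2nd edition, De Gruyter, 2011.

\bibitem[Haraux 1977]{Haraux}
A.~Haraux.
How to differentiate the projection on a convex set in Hilbert space. Some applications to
variational inequalities. \emph{J. Math. Soc. Japan} 29 (1977), 615--631.

\bibitem[Kruskal 1969]{Kruskal}
J.~B. Kruskal.
Two convex counterexamples: a discontinuous envelope function and a nondifferentiable
nearest-point mapping. \emph{Proc. Amer. Math. Soc.} 23 (1969), 697--703.

\bibitem[Mignot 1976]{Mignot}
F.~Mignot.
Contr\^ole dans les in\'equations variationelles elliptiques.
\emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem[Plichko and Popov 1990]{PP}
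A.~M. Plichko and M.~M. Popov.
Symmetric function spaces on atomless probability spaces.
\emph{Dissertationes Math.} 306 (1990).

\bibitem[Shapiro 1994]{Shapiro}
A.~Shapiro.
Directionally nondifferentiable metric projection.
\emph{J. Optim. Theory Appl.} 81 (1994), 203--204.

\bibitem[Wachsmuth 2019]{Wachsmuth}
G.~Wachsmuth.
A guided tour of polyhedric sets: basic properties, new results on intersections and applications.
\emph{J. Convex Anal.} 26 (2019), 153--188.

\end{thebibliography}
\end{document}
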